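# The Exponent of Quadratic Minimization in Fixed Dimension under the Strong Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quadratic programming problem with a bounded feasible region, $m$ constraints and a fixed number $n\geq4$ of variables can be solved in $O(m^{\lfloor n/2\rfloor})$ operations by constructing all faces of that region. We show that, under the Strong Exponential Time Hypothesis, the factor $1/2$ in the exponent cannot be lowered: for every $\varepsilon>0$ and all large $n$, no algorithm runs in time $O(m^{(1/2-\varepsilon)n})$ times a polynomial in the length of the coefficients. This holds for concave and for indefinite problems, even when the rank of the Hessian is bounded in terms of $\varepsilon$ alone. It also holds for maximizing the Euclidean norm over a polytope, and for finding a single local minimizer of a quadratic program. For global minimization with a Hessian of rank one, the same hypothesis excludes the exponent $(1/3-\varepsilon)n$.

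**Key words:** Non-convex quadratic program, Concave minimization, Fixed dimension, Strong Exponential Time Hypothesis, Deformed product.

## 1. Introduction

We ask how much work is needed to solve

$$\min\{c'x+x'Cx\mid Ax\leq b\},\tag{1.1}$$

where the symmetric $(n,n)$ matrix $C$, the $(m,n)$ matrix $A$ and the vectors $b$ and $c$ are rational. A prime denotes transposition, $S$ is the feasible region, and $L$ is the largest bit length of an entry of the data. To *solve* (1.1) is to find a global minimizer. An algorithm is required to work only on problems which satisfy

ASSUMPTION 1.1. *$S$ is nonempty and bounded.*

We regard $n$ as fixed and $m$ as large. A task can be performed *with exponent $e$* if some algorithm performs it in time $O(m^eL^p)$ for some $p$. The algorithm, $p$ and the implied constant may all depend on $n$.

Best and Ding [6] decompose an indefinite problem (1.1) into at most $m$ problems of dimension $n-1$. Repeating this may produce $m^{n-1}$ subproblems, and they give a technique for removing some of them. Their method grew out of [5], where $x'Cx$ is written as $x'DQ'x$ with $(n,k)$ matrices $D$ and $Q$, and (1.1) becomes a linear program with $k$ parameters. Such matrices exist whenever $\operatorname{rank}(C)\leq k$. This work raises three questions. How far can the number of subproblems be reduced? Does a small $k$ help? What can be done about the concave subproblems, at which the decomposition stops?

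An upper bound comes from geometry. By McMullen's theorem [14], $S$ has $O(m^{\lfloor n/2\rfloor})$ faces, and for $n\geq4$ Chazelle's algorithm [7] constructs them in that many operations. One may then triangulate $S$ and minimize over each simplex in a constant number of operations. Thus (1.1) can be solved with exponent $\lfloor n/2\rfloor$. The closest lower bound we know of is due to Knauer, König and Werner [12]. They reduce the clique problem to norm maximization, which excludes exponents $o(n)$ under the Exponential Time Hypothesis but leaves the coefficient of $n$ open.

We determine this coefficient under the Strong Exponential Time Hypothesis [10], which is

ASSUMPTION 1.2. *For every $\delta>0$ there is a $\kappa$ such that no algorithm decides the satisfiability of $\kappa$-CNF formulas with $N$ variables in time $O(2^{(1-\delta)N})$.*

In Section 2 we show that the coefficient is $1/2$. The hard problems can be taken to be concave, and their number of parameters $k$ depends on the accuracy $\varepsilon$ but not on $n$. Thus neither a decomposition method nor any other algorithm improves the exponent of face enumeration by a constant factor for large $n$. In Section 3 we show that even for $k=1$ the coefficient is at least $1/3$.

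The proof has two parts. Satisfiability is first reduced to an arithmetic problem in which each chosen number is used in just one multiplication. This is done in the Appendices. Each choice, together with its multiplication, is then represented by only two variables of (1.1).

## 2. A Reduction Method

We first define the arithmetic problem. We then state its reduction to (1.1), establish the properties of the reduction in Theorem 2.1, and deduce the lower bounds in Theorem 2.2.

Let $Z_1,\ldots,Z_s$ be sets, each consisting of $J\geq2$ positive integers, and let $\tau_i=\sum_{h<i}\max Z_h$. We call the sequence *separated* if, for each $i$, any two elements of $Z_i$ differ by more than $2\tau_i$.

An instance of Problem $\mathrm P(\ell,s)$ consists of a separated sequence $Z_{a1},\ldots,Z_{as}$ for each $a=1,\ldots,\ell$, all with the same $J$, and of integers $M_{a0}\geq1$, $M_{ah}\geq0$ $(1\leq h<a)$, $W_a\geq0$ and $y\geq0$. A choice of elements $z_{ai}\in Z_{ai}$ determines

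$$X_a=\sum_{i=1}^sz_{ai},\qquad R_a=X_a\Big(M_{a0}+\sum_{1\leq h<a}M_{ah}R_h\Big),\qquad Y=\sum_{a=1}^{\ell}W_aR_a.\tag{2.1}$$

The instance is *solvable* if one of the $J^{\ell s}$ choices gives $Y=y$. Procedure $\Psi_1$, which is developed in Appendix A, has the following properties.

PROPOSITION 2.1. *For every $\kappa\geq3$ and $\delta>0$ there is an $\ell_0$ such that the following holds for all fixed $\ell\geq\ell_0$ and $s\geq1$. Given a $\kappa$-CNF formula with $N$ variables, Procedure $\Psi_1$ produces $O(2^{\delta N})$ instances of $\mathrm P(\ell,s)$ in time $O(2^{\delta N}J)$. The formula is satisfiable if and only if one of them is solvable. The numbers in the instances have $O(N)$ bits, and $J^{\ell s}=O(2^{(1+\delta)N})$.*

### 2.1. REDUCTION METHOD

For a separated sequence $Z_1,\ldots,Z_s$, a scalar $\lambda$ and $s$-vectors $u$ and $v$, write $t_i=u_1+\cdots+u_{i-1}$ and consider the linear system

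$$\left.\begin{aligned}
&\lambda\min Z_i\leq u_i\leq\lambda\max Z_i,\\
&v_i\geq2\alpha t_i+(\alpha+\beta)u_i-\alpha\beta\lambda,\\
&v_i\geq2\beta t_i+(\alpha+\beta+2\tau_i)u_i-\beta(\alpha+2\tau_i)\lambda.
\end{aligned}\right\}\tag{2.2}$$

Here $i=1,\ldots,s$, and $\alpha<\beta$ runs over the pairs of consecutive elements of $Z_i$.

Given an instance of $\mathrm P(\ell,s)$, let $H$ be the maximum of the $M_{ah}$ and of the values of $X_1,\ldots,X_\ell,Y$ obtained by choosing the largest element of each set. Put

$$\eta=\frac1{2\ell H^3},\qquad\theta=\frac{\eta}{2\ell H^2}.$$

Introduce $2\ell s$ variables $u_{ai},v_{ai}$, and define the affine functions

$$T_a=\sum_iu_{ai},\quad V_a=\sum_iv_{ai},\quad\mu_a=M_{a0}+\sum_{1\leq h<a}M_{ah}T_h,\quad\lambda_a=\mu_a-\eta V_a.$$

The quadratic program is

$$\left.\begin{array}{ll}
\text{minimize:}&f=\sum_{a=1}^{\ell}\theta^a(\lambda_aV_a-T_a^2)\\[2pt]
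\text{subject to:}&(\lambda_a,u_a,v_a)\text{ satisfies (2.2) for }Z_{a1},\ldots,Z_{as},\quad a=1,\ldots,\ell,\\[2pt]
&\lambda_a\geq\mu_a/2,\quad a=1,\ldots,\ell,\\[2pt]
\text{and}&y-\tfrac12\leq\sum_aW_aT_a\leq y.
\end{array}\right\}\tag{2.3}$$

We call the last line the *target constraint*.

LEMMA 2.1. *Let $\lambda=1$, $T=\sum_iu_i$ and $V=\sum_iv_i$. Every solution of (2.2) has $u>0$, $v>0$ and $V\geq T^2$. Equality holds if and only if*

$$u_i\in Z_i\quad\text{and}\quad v_i=u_i^2+2t_iu_i,\qquad i=1,\ldots,s.\tag{2.4}$$

*Conversely, every point satisfying (2.4) is a solution of (2.2).*

*Proof.* The first line of (2.2) gives $u>0$ and $0\leq t_i\leq\tau_i$. Subtracting $u_i^2+2t_iu_i$ from the other two right-hand sides leaves

$$(u_i-\alpha)(\beta-u_i-2t_i)\quad\text{and}\quad(\beta-u_i)(u_i-\alpha-2\tau_i+2t_i).\tag{2.5}$$

The second factors add up to $\beta-\alpha-2\tau_i>0$. Hence one of the products is positive if $\alpha<u_i<\beta$. If $u_i\leq\alpha$ or $u_i\geq\beta$, both are non-positive. The first vanishes at $u_i=\alpha$ and the second at $u_i=\beta$.

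The largest lower bound imposed on $v_i$ is therefore equal to $u_i^2+2t_iu_i$ when $u_i\in Z_i$, and is strictly larger otherwise. Since $\sum_i(u_i^2+2t_iu_i)=T^2$, all the assertions follow. □

THEOREM 2.1. *Problem (2.3) has $2\ell s$ variables and $2\ell sJ+\ell+2$ constraints. Furthermore,*

*(a) the constraints other than the target constraint define a nonempty bounded set, on which $f\geq0$;*

*(b) the instance of $\mathrm P(\ell,s)$ is solvable if and only if (2.3) has a feasible point with $f=0$;*

*(c) $f$ is concave and its Hessian has rank $2\ell$.*

*Proof.* We first omit the target constraint, and use induction on $a$. Suppose that $T_1,\ldots,T_{a-1}$ are positive and bounded. Then $\mu_a$ is bounded and $\mu_a\geq1$, so that $\lambda_a\geq1/2$. Applying Lemma 2.1 to $u_a/\lambda_a$ and $v_a/\lambda_a$ gives

$$u_a>0,\qquad v_a>0,\qquad\lambda_aV_a-T_a^2\geq0.$$

It follows that $\lambda_a\leq\mu_a$ and $V_a\leq\mu_a/(2\eta)$, so $u_a$ and $v_a$ are bounded. Thus the set in (a) is bounded and $f\geq0$ on it.

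By Lemma 2.1, $f=0$ if and only if $(u_a,v_a)/\lambda_a$ satisfies (2.4) for every $a$. In that case $z_{ai}=u_{ai}/\lambda_a$ belongs to $Z_{ai}$, and $T_a=\lambda_aX_a$, $V_a=\lambda_aX_a^2$. Substituting in the definition of $\lambda_a$ gives

$$\lambda_a=\frac{\mu_a}{1+\eta X_a^2},\qquad T_a=\frac{\mu_aX_a}{1+\eta X_a^2}.\tag{2.6}$$

Conversely, for any choice of the $z_{ai}$, equations (2.6) and (2.4) define such a point recursively. It satisfies $\lambda_a\geq\mu_a/2$ because $\eta X_a^2\leq1$. This proves (a), and shows that the zeros of $f$ correspond to the choices.

Compare (2.6) with (2.1). Because all the data are nonnegative, induction gives

$$(1-\eta H^2)^aR_a\leq T_a\leq R_a.$$

Since $\ell\eta H^2Y\leq1/2$, each zero of $f$ satisfies

$$Y-\tfrac12\leq\sum_aW_aT_a\leq Y.$$

Both $Y$ and $y$ are integers, so the target constraint holds at this zero if and only if $Y=y$. This proves (b).

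For (c), let $G_a=\sum_{1\leq h<a}M_{ah}T_h$. The quadratic part of $f$ is $\sum_a\theta^a(V_aG_a-\eta V_a^2-T_a^2)$, and

$$V_aG_a\leq\frac\eta2V_a^2+\frac{G_a^2}{2\eta}\leq\frac\eta2V_a^2+\frac{\ell H^2}{2\eta}\sum_{h<a}T_h^2.$$

Now $\sum_{a>h}\theta^a\leq2\theta^{h+1}$ and $\theta\ell H^2/\eta=1/2$. The quadratic part is therefore at most

$$-\tfrac12\sum_a\theta^a(\eta V_a^2+T_a^2).$$

It is thus a negative definite form in the $2\ell$ linearly independent functions $T_a,V_a$. □

We illustrate the Reduction Method in

EXAMPLE 2.1. Let $\ell=2$, $s=1$, $Z_{11}=\{1,2\}$, $Z_{21}=\{1,3\}$ and $y=6$. Take $M_{10}=M_{20}=M_{21}=W_2=1$ and $W_1=0$, so that $Y=X_2(1+X_1)$. Then $H=9$ and $\eta=1/2916$. With $\lambda_1=1-\eta v_1$ and $\lambda_2=1+u_1-\eta v_2$, the two systems (2.2) are

$$\lambda_1\leq u_1\leq2\lambda_1,\quad v_1\geq3u_1-2\lambda_1,\qquad\lambda_2\leq u_2\leq3\lambda_2,\quad v_2\geq4u_2-3\lambda_2.$$

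The four zeros of $f$ are shown in Table 2.1. The target constraint $5.5\leq u_2\leq6$ retains only the third.

*Table 2.1.* Zeros of $f$ for Example 2.1

| $(X_1,X_2)$ | $u_1$ | $u_2$ | $Y$ |
|---|---|---|---|
| (1, 1) | 0.9997 | 1.9990 | 2 |
| (2, 1) | 1.9973 | 2.9962 | 3 |
| (1, 3) | 0.9997 | 5.9805 | 6 |
| (2, 3) | 1.9973 | 8.9641 | 9 |

We now come to our main result.

THEOREM 2.2. *Let Assumption 1.2 be satisfied and let $\varepsilon>0$. There are integers $k$ and $n_0$ such that, for each $n\geq n_0$, none of the following can be performed with exponent $(1/2-\varepsilon)n$:*

*(a) solving (1.1) when $C$ is negative semi-definite and $\operatorname{rank}(C)\leq k$;*

*(b) solving (1.1) when $C$ is indefinite and $\operatorname{rank}(C)\leq k$;*

*(c) solving (1.1) when $c=0$ and $C=-I$, that is, maximizing the Euclidean norm over $S$;*

*(d) finding one local minimizer of (1.1) when $\operatorname{rank}(C)\leq k$.*

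*Proof.* We may assume that $\varepsilon<1/2$. Let $\delta=\varepsilon/10$, take $\kappa\geq3$ from Assumption 1.2, and take $\ell_0\geq4$ from Proposition 2.1. Put $k=2\ell_0+2$. For (a), (b) and (d), let $\ell=\ell_0$ and $s=\lfloor(n-1)/(2\ell)\rfloor$. For (c), let $\ell=\lfloor(n-1)/2\rfloor$ and $s=1$. If $n$ is large, then $\ell\geq\ell_0$ and

$$2\ell s<n\leq2(1+\delta)\ell s.$$

Given a $\kappa$-CNF formula, apply Procedure $\Psi_1$ and form (2.3) for each instance produced. These problems have $m=O(J)$ and $L=O(N)$. We show that one call of an algorithm for any of the four tasks decides an instance. Variables not otherwise used are fixed at zero. Since (2.3) may be infeasible, we stop the algorithm at its time bound and check the feasibility of its output.

*Case (a).* By Theorem 2.1, the instance is solvable if and only if the output for (2.3) is feasible and has $f=0$.

*Case (b).* Add a variable $0\leq z\leq1$ and minimize $f+z^2$. The Hessian is now indefinite, and the test is as before.

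For the remaining cases, note that the concave function $f$ attains its minimum at a vertex. Because $n$ is fixed, its value there is a rational number with $O(N)$ bits. Hence we can compute a rational $\gamma>0$ with $O(N)$ bits such that $f\geq\gamma$ at all feasible points whenever the instance is not solvable.

*Case (c).* Since $s=1$, $f$ is strictly concave in its $2\ell$ variables. Completing squares gives $f=f_0-\sum_id_i\zeta_i^2$, where $f_0$ and $d_i>0$ are rational and the $\zeta_i$ are rational affine coordinates. Replace each $\sqrt{d_i}$ by a positive rational $e_i$ with $O(N)$ bits, so accurately that $f$ changes by less than $\gamma/3$ on the feasible region. In the coordinates $e_i\zeta_i$ we have a norm maximization problem. The instance is solvable if and only if the output is feasible and has $f<\gamma$.

*Case (d).* We use the homogenization argument of Ahmadi and Zhang [1]. Write (2.3) in the form (1.1), and consider

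$$\min\{x'Cx+z\,c'x-\tfrac12\gamma z^2\mid Ax\leq zb,\ 0\leq z\leq1\}.$$

The Hessian has rank at most $k$. By Theorem 2.1(a), the feasible region is bounded and its only point with $z=0$ is the origin. For $z>0$ the objective equals $z^2(f(x/z)-\gamma/2)$. If the instance is solvable, the objective is negative along a feasible segment from the origin, so the origin is not a local minimizer. Otherwise the objective is positive at every other feasible point and decreases towards the origin, which is then the only local minimizer. It suffices to test whether the output is the origin.

Now suppose that one of the tasks can be performed with exponent $(1/2-\varepsilon)n$. Up to a factor polynomial in $N$, all the calls together take time

$$2^{\delta N}J^{(1-2\varepsilon)(1+\delta)\ell s}=O\big(2^{[\delta+(1-2\varepsilon)(1+\delta)^2]N}\big)=O\big(2^{(1-2\delta)N}\big).$$

Constructing the problems and checking the outputs takes time $2^{\delta N}J$ times a polynomial, which is $O(2^{N/2})$ because $\ell\geq4$. We have decided satisfiability in time $O(2^{(1-\delta)N})$, contrary to Assumption 1.2. □

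The reduction of [12] also represents a choice by a vertex of a polygon. In a product of fixed polygons, however, a quadratic objective couples the choices only in pairs. Its minimization over the vertices is a weighted clique problem, and such problems can now be solved faster than by exhaustive search [2]. In (2.3) the polygons are scaled by affine functions of earlier variables, as in the deformed products of Amenta and Ziegler [3]. This scaling performs the multiplications in (2.1) without any additional variables, which is why the coefficient $1/2$ is attained.

## 3. Reduction of the rank to one

The rank in Theorem 2.2 depends on $\varepsilon$. Here we consider rank one, for which the method of [5] needs a single parameter. Pardalos and Vavasis [15] showed that this case is NP-hard, also by forcing a linear function to dominate a square. NP-hardness leaves open an exponent which is independent of $n$. The following result excludes this, at the cost of a third variable for each choice.

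THEOREM 3.1. *Let Assumption 1.2 be satisfied and let $\varepsilon>0$. For all sufficiently large $n$, the problems (1.1) with $C$ negative semi-definite of rank one cannot be solved with exponent $(1/3-\varepsilon)n$.*

*Proof.* Consider an instance of $\mathrm P(\ell,1)$, and write $Z_{a1}=\{z_a(1),\ldots,z_a(J)\}$. Let $G$ be the largest value which any $R_a$ can take. Define

$$\alpha_{aj}=j(3J)^a,\qquad\hat Z_a=\{\alpha_{a1},\ldots,\alpha_{aJ}\}.$$

The sequence $\hat Z_1,\ldots,\hat Z_\ell$ is separated, because

$$\tau_a<\frac{J(3J)^a}{3J-1}\leq\tfrac25(3J)^a.$$

Introduce variables $u_a,v_a,r_a$ for $a=1,\ldots,\ell$. Let $t_a$, $T$ and $V$ be as in Lemma 2.1, and put

$$\sigma_{aj}=v_a-2\alpha_{aj}(t_a+u_a)+\alpha_{aj}^2,\qquad\mu_a=M_{a0}+\sum_{1\leq h<a}M_{ah}r_h.$$

The quadratic program is

$$\left.\begin{array}{ll}
\text{minimize:}&V-T^2\\[2pt]
\text{subject to:}&(1,u,v)\text{ satisfies (2.2) for }\hat Z_1,\ldots,\hat Z_\ell,\quad V\leq(\sum_a\alpha_{aJ})^2,\\[2pt]
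&0\leq r_a\leq G,\quad|r_a-z_a(j)\mu_a|\leq G\sigma_{aj}\quad\text{for all }a,j,\\[2pt]
\text{and}&\sum_aW_ar_a=y.
\end{array}\right\}\tag{3.1}$$

It has $3\ell$ variables and $O(\ell J)$ linear constraints. By Lemma 2.1, its feasible region is bounded and its objective is nonnegative there.

At a point satisfying (2.4) we have

$$\sigma_{aj}=(u_a-\alpha_{aj})(u_a-\alpha_{aj}+2t_a).$$

This is zero if $u_a=\alpha_{aj}$. Otherwise $|u_a-\alpha_{aj}|>2t_a$, so the factors are nonzero integers of the same sign and $\sigma_{aj}\geq1$.

Suppose that (3.1) has a feasible point with objective zero. Then (2.4) holds, so $u_a=\alpha_{aj_a}$ for some $j_a$, and the constraints force $r_a=z_a(j_a)\mu_a$. Hence $r_a=R_a$ for the choice $X_a=z_a(j_a)$, and $Y=y$.

Conversely, given a choice with $Y=y$, set $u_a=\alpha_{aj_a}$ and $r_a=R_a$, and define $v$ by (2.4). The constraints with $j=j_a$ hold with equality. For $j\neq j_a$, both $r_a$ and $z_a(j)\mu_a$ lie in $[0,G]$, so these constraints hold as well. The point is feasible and has objective zero.

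We now argue as in case (a) of Theorem 2.2, with $\varepsilon<1/3$ and $\ell=\lfloor n/3\rfloor$. For large $n$ we have $n\leq3(1+\delta)\ell$. Exponent $(1/3-\varepsilon)n$ would give a total time for the calls of

$$2^{[\delta+(1-3\varepsilon)(1+\delta)^2]N}$$

times a polynomial. This again contradicts Assumption 1.2. □

Part (d) of Theorem 2.2 has no counterpart here. With one negative eigenvalue, a local minimizer can be found in polynomial time even when $n$ is not fixed [13].

## 4. Conclusions

Under the Strong Exponential Time Hypothesis, the best exponent for (1.1) is $(1/2-o(1))n$ as $n\to\infty$. The same is true for concave problems, for Euclidean norm maximization and for finding one local minimizer of a general problem. Every coefficient below $1/2$ is already excluded by problems with a bounded number of parameters.

Our results do not exclude savings of $o(n)$ in the exponent. For rank one we have placed the coefficient between $1/3$ and $1/2$, and we have not determined it.

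## Appendices

Procedure $\Psi_1$ converts a formula into instances of $\mathrm P(\ell,s)$. It calls Procedure $\Psi_2$, which packs many bits into one integer.

Packing bits by the Chinese remainder theorem and enumerating the possible values of the result is the method of Chen [8], who built on Williams [17]. The number fields of Appendix B are those used for number field codes [9]. We also recall a 2026 preprint of Saha, Xu and Ye which uses such fields to sharpen Chen's lower bound for furthest pairs. We have not been able to consult it, and we claim no novelty for this ingredient. What is specific to the present problem is the arrangement of the formula in the form (2.1), in which each choice is used once.

Both procedures use the following definition. A *$(d,w)$-polynomial* $\Phi$, where $d\geq1$ and $w\geq2$, has degree at most $d$, at most $w$ variables, and nonnegative integer coefficients with sum at most $w$. For $x_1,\ldots,x_w\in\{0,1\}^r$, let $\Phi(x_1,\ldots,x_w)$ be the $r$-vector obtained by evaluating $\Phi$ in each coordinate. A map $\phi$ from $\{0,1\}^r$ to the positive integers is *faithful* for $\Phi$ if the integer $\Phi(\phi(x_1),\ldots,\phi(x_w))$ determines the vector $\Phi(x_1,\ldots,x_w)$.

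We take $N$ to be large. We will use the fact that, for large $\Lambda$, the interval $(\Lambda,\Lambda^3]$ contains at least $\Lambda$ primes.

## Appendix A. Procedure $\Psi_1$

We begin with the Sparsification Lemma [11]. It provides a constant $\rho=\rho(\kappa,\delta)$ such that the given formula is equivalent to a disjunction of at most $2^{\delta N/3}$ $\kappa$-CNF formulas, in each of which every variable occurs in at most $\rho$ clauses. These formulas are found in time $2^{\delta N/3}$ times a polynomial. We may assume that their clauses are nonempty and contain no variable twice. Put

$$d_0=\kappa\rho,\qquad g=\ell-d_0,\qquad\nu=\lceil N/(gs)\rceil,\qquad J=2^\nu,$$

where $\ell>d_0$. For each of the sparse formulas, do the following.

**Step 1.** Each variable shares a clause with fewer than $d_0$ others. Divide the variables greedily into $d_0$ ordered *layers*, so that no clause has two variables in one layer. Cut each layer into *groups* of $s\nu$ variables, leaving at most one incomplete group in each layer. There are at most $g+d_0=\ell$ groups. Add dummy variables to obtain exactly $\ell$ complete groups, and number them in the order of their layers. Divide each group into $s$ *blocks* of $\nu$ variables, and number the truth assignments of each block from $1$ to $J$.

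Let $\Phi$ be the expression $Y$ of (2.1), regarded as a polynomial in the $X_a$, $M_{a0}$, $W_a$ and those $M_{ah}$ for which $h$ lies in an earlier layer than $a$. Set all other $M_{ah}$ to zero. If $a$ is in layer $j$, induction shows that $R_a$ has degree at most $2j$ and coefficient sum at most $(\ell+1)^{j-1}$. Hence $\Phi$ is a $(d,w)$-polynomial with

$$d=2d_0+1,\qquad w=(\ell+3)^{d_0}.$$

**Step 2.** Each clause shares a group with fewer than $\Gamma=\kappa\rho s\nu$ others. Colour the clauses greedily with $\Gamma$ colours, so that clauses of the same colour have no group in common. For a given colour, each group then supplies at most one literal of at most one clause.

For each colour, assign a bit to every variable of $\Phi$ as follows. If a clause of that colour meets the groups $a_1<\cdots<a_p$, give the bit $1$ to

$$M_{a_10},\ M_{a_2a_1},\ \ldots,\ M_{a_pa_{p-1}},\ W_{a_p}.$$

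Give $X_{a_i}$ the bit $1$ if the literal of this clause in group $a_i$ is false. All remaining bits are $0$. Only the bits of the $X_a$ depend on the truth assignment.

With these bits, $R_{a_i}=X_{a_1}\cdots X_{a_i}$. Consequently,

$$\Phi(\text{bits of a colour})=\text{the number of false clauses of that colour}.\tag{A.1}$$

**Step 3.** The *type* of a colour is the tuple $(i_1,\ldots,i_\ell)$, where $i_a$ is the block of group $a$ which supplies a literal for that colour. If there is none, put $i_a=1$. There are at most $s^\ell$ types.

Use Procedure $\Psi_2$ to obtain $r$ with $\log_2N\leq r=O(\log^2N)$ and a faithful map

$$\phi:\{0,1\}^r\to\{1,\ldots,B\},\qquad B=w^{c_1r},$$

where $c_1\geq1$ depends only on $d$. Divide the colours of each type into *batches* of $r$, completing the last batch with colours having no clauses. The number $q$ of batches satisfies

$$q\leq\Gamma/r+s^\ell\leq N.$$

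Let $\Lambda=wB^d\geq N$. Choose a different prime in $(\Lambda,\Lambda^3]$ for each batch, and let $P$ be the product of these primes.

**Step 4.** Within a batch, each variable of $\Phi$ has an $r$-vector of bits. Its image under $\phi$ is the *code* of that variable in that batch. By the Chinese remainder theorem, give each variable $M_{a0}$, $M_{ah}$, $W_a$ of $\Phi$ the value in $\{1,\ldots,P\}$ which is congruent to its code modulo the prime of each batch.

In a batch of type $(i_1,\ldots,i_\ell)$, the code of $X_a$ depends only on the assignment of block $i_a$ of group $a$. For assignment $j$ of block $i$ of group $a$, define $e_{ai}(j)\in\{0,\ldots,P-1\}$ by its residues. Modulo the prime of a batch with $i_a=i$, it is the code of $X_a$. Modulo each of the other primes it is zero. Put

$$Z_{ai}=\{e_{ai}(j)+jP(10J)^i\mid j=1,\ldots,J\}.\tag{A.2}$$

**Step 5.** Call an integer *null* if it equals $\Phi(\phi(x_1),\ldots,\phi(x_w))$ for some tuple with $\Phi(x_1,\ldots,x_w)=0$. List the null integers by trying all $2^{rw}$ tuples. Let

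$$Y_{\max}=w\big(P(10J)^{s+1}\big)^d.$$

For every $y\in\{0,\ldots,Y_{\max}\}$ whose least nonnegative residue modulo each of the $q$ primes is null, output the instance with the data of Step 4 and target $y$.

*Proof of Proposition 2.1.* Two elements of (A.2) differ by more than $P((10J)^i-1)$, whereas

$$2\sum_{h<i}\max Z_{ah}\leq4JP\sum_{h<i}(10J)^h\leq\tfrac49P(10J)^i.$$

Thus the sequences are separated. Also $X_a\leq P(10J)^{s+1}$, so that $Y\leq Y_{\max}$ for every choice.

The choices correspond to the truth assignments. Fix one, and consider a batch with prime $p$. By Step 4, the value of every variable of $\Phi$, including $X_a=\sum_iz_{ai}$, is congruent modulo $p$ to its code. The value of $\Phi$ at the codes lies between $0$ and $\Lambda<p$, so it is the least nonnegative residue of $Y$. Since $\phi$ is faithful, (A.1) shows that this residue is null if and only if all clauses with a colour in the batch are true. Therefore the assignment satisfies the formula if and only if its value $Y$ is one of the targets.

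It remains to count. We have

$$\log_2P\leq3q(1+dc_1r)\log_2w,\qquad qr\leq\Gamma+rs^\ell=\kappa\rho N/g+o(N),$$

and $(10J)^{s+1}=O(2^{2N/g})$. Hence

$$\log_2Y_{\max}\leq c_2\frac{\log\ell}{g}N+o(N),$$

where $c_2$ depends only on $\kappa$ and $\rho$. Choose $\ell_0>d_0$ so that, for $\ell\geq\ell_0$,

$$c_2\frac{\log\ell}{g}\leq\frac\delta3\qquad\text{and}\qquad\frac\ell g\leq1+\delta.$$

This choice does not involve $s$. The total number of instances is at most $2^{2\delta N/3+o(N)}$, their numbers have $O(N)$ bits, and

$$J^{\ell s}\leq2^{\ell N/g+\ell s}=O(2^{(1+\delta)N}).$$

Finding $\phi$, the primes and the null integers takes time $2^{o(N)}$ for each sparse formula. Testing a target and writing an instance takes time $2^{o(N)}J$. The total time is therefore $O(2^{\delta N}J)$. □

## Appendix B. Procedure $\Psi_2$: a faithful encoding

We require two published results.

(i) There is a constant $\Delta\geq1$ such that, for every power of two $r\geq2$, there is a number field of degree $r$ in which the prime $2$ splits completely and whose discriminant has absolute value at most $\Delta^r$.

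This follows from the Golod–Shafarevich theorem with prescribed splitting; see [16] and [9]. An imaginary quadratic field in which $2$ splits and sufficiently many primes ramify has an infinite unramified Galois pro-$2$ extension in which the primes above $2$ split completely. Its finite subextensions have every $2$-power degree and the same root discriminant.

(ii) In a Euclidean space of dimension $r$, the covering radius of a lattice times the length of a shortest nonzero vector of its dual is at most $r/2$ (Banaszczyk [4]).

LEMMA B.1. *For each $d$ there is an integer $c_0\geq1$ such that, for every $(d,w)$-polynomial $\Phi$ and every power of two $r\geq2$, there is a faithful map $\{0,1\}^r\to\{1,\ldots,w^{c_0r}\}$.*

*Proof.* Let $\mathcal O$ be the ring of integers of the field in (i). Regard it as a lattice with $\|\xi\|^2=\sum_\sigma|\sigma\xi|^2$, where $\sigma$ runs over the $r$ complex embeddings. The dual lattice is the complex conjugate of the inverse different, whose nonzero elements have field norm at least $\Delta^{-r}$ in absolute value. By the inequality of the arithmetic and geometric means, they have length at least $\sqrt r/\Delta$. By (ii), the covering radius of $\mathcal O$ is at most $\Delta\sqrt r/2$.

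Since $2$ splits completely, there are $r$ embeddings $\pi_1,\ldots,\pi_r$ of $\mathcal O$ into the $2$-adic integers. Their product is the field norm, and for each $e$ they identify $\mathcal O/2^e\mathcal O$ with $(\mathbb Z/2^e\mathbb Z)^r$. Choose $e$ with $w<2^e\leq2w$. For each $x\in\{0,1\}^r$, let $\xi(x)$ be a shortest element of the coset of $2^e\mathcal O$ which corresponds to $x$. Then

$$\pi_i\xi(x)\equiv(x)_i\pmod{2^e},\qquad\|\xi(x)\|\leq w\Delta\sqrt r.\tag{B.1}$$

Let $2^h$ be the least power of two exceeding

$$\big(2w(3w^3\Delta^2)^{d/2}\big)^r.\tag{B.2}$$

Then $2^h\leq w^{c_0r}$ for some $c_0$ depending only on $d$. Define $\phi(x)\in\{1,\ldots,2^h\}$ by $\phi(x)\equiv\pi_1\xi(x)\pmod{2^h}$.

Suppose that two tuples $x_1,\ldots,x_w$ and $\bar x_1,\ldots,\bar x_w$ give the same integer value of $\Phi$ under $\phi$. Put

$$\omega=\Phi(\xi(x_1),\ldots,\xi(x_w))-\Phi(\xi(\bar x_1),\ldots,\xi(\bar x_w)).$$

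Then $\pi_1\omega\equiv0\pmod{2^h}$, so $2^h$ divides the field norm of $\omega$. For each complex embedding $\sigma$, let

$$m_\sigma=1+\sum_{j=1}^w\big(|\sigma\xi(x_j)|^2+|\sigma\xi(\bar x_j)|^2\big).$$

We have $|\sigma\omega|\leq2w\,m_\sigma^{d/2}$. By (B.1), the arithmetic mean of the $m_\sigma$ is at most $3w^3\Delta^2$, and hence so is their geometric mean. The absolute value of the field norm of $\omega$ is therefore at most (B.2). It is less than $2^h$ and divisible by $2^h$, so $\omega=0$.

Applying each $\pi_i$ and using (B.1), we find that the vectors $\Phi(x_1,\ldots,x_w)$ and $\Phi(\bar x_1,\ldots,\bar x_w)$ are congruent modulo $2^e$. Their entries lie between $0$ and $w<2^e$, so they are equal. □

Lemma B.1 is used only as an existence statement. No number field has to be computed in the following procedure.

**Procedure $\Psi_2(\Phi,N)$**

**Step 1.** Let $q_0=\lceil\log_2N\rceil$, and let $r_0$ be the least power of two with $2^{r_0}\geq q_0$. Put $B_0=w^{c_0r_0}$. By trying all maps, find a faithful $\phi_0:\{0,1\}^{r_0}\to\{1,\ldots,B_0\}$.

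**Step 2.** Let $\Lambda_0=wB_0^d\geq q_0$, and choose distinct primes $p_1,\ldots,p_{q_0}$ in $(\Lambda_0,\Lambda_0^3]$.

**Step 3.** Let $r=r_0q_0$. For $x\in\{0,1\}^r$, cut $x$ into parts $x^1,\ldots,x^{q_0}$ of length $r_0$. Let $\phi(x)$ be the least positive integer congruent to $\phi_0(x^j)$ modulo $p_j$ for every $j$.

The properties needed in Appendix A are given by

PROPOSITION B.1. *For a fixed $(d,w)$-polynomial $\Phi$, Procedure $\Psi_2$ constructs a faithful map $\phi:\{0,1\}^r\to\{1,\ldots,w^{c_1r}\}$ in time $2^{o(N)}$. Here $\log_2N\leq r=O(\log^2N)$, and $c_1$ depends only on $d$.*

*Proof.* Step 1 succeeds by Lemma B.1. Since $2^{r_0}\leq q_0^2$, the number of maps tried, and all the remaining work, are at most exponential in a power of $\log N$. The bounds on $r$ are immediate, and

$$\phi(x)\leq\Lambda_0^{3q_0}\leq w^{3(1+dc_0)r}.$$

Modulo $p_j$, the integer $\Phi(\phi(x_1),\ldots,\phi(x_w))$ is congruent to $\Phi(\phi_0(x_1^j),\ldots,\phi_0(x_w^j))$. The latter lies between $0$ and $\Lambda_0<p_j$, so it is determined by the former. Because $\phi_0$ is faithful, it determines in turn the $j$th part of $\Phi(x_1,\ldots,x_w)$. Thus $\phi$ is faithful. □
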